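# Fuzzy Extractors Beyond the Coding Bound: How to Derive Keys Where Every Secure Sketch Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to derive a key from a noisy $n$-bit secret is to correct the errors with a secure sketch and then hash. The entropy lost is the redundancy of an error-correcting code. Dodis, Ostrovsky, Reyzin and Smith proved that this is optimal for uniform inputs, and conjectured that it is optimal at every min-entropy. We show that the conjecture holds for secure sketches, up to a bit, and fails for fuzzy extractors.

We use the original definitions: every pattern of $t$ bit flips is tolerated with probability one, and security is statistical and holds for all sources of min-entropy $m$. We give two polynomial-time constructions.

- **High error rates.** Let $t=(1-\gamma)n/4$, where $\gamma$ is a small constant and $n$ is large. We extract $\gamma^{2+o(1)}n$ bits, with exponentially small error, from sources that lack $n-m=\gamma^{1+o(1)}n$ bits of entropy. Here $o(1)$ tends to zero with $\gamma$. Both exponents are optimal. Every secure sketch fails once $n-m$ exceeds $O(\gamma^2\log(1/\gamma))n$.
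- **Low error rates.** Let $n/t\to\infty$, $m= t\,(n/t)^{o(1)}$ and $\log(1/\epsilon)=o(t\log(n/t))$, where $\epsilon$ is the statistical error. We obtain entropy loss $(1+o(1))\,t\log(n/t)$. This is optimal, and is half the Gilbert–Varshamov redundancy.

The gain at high error rates is specific to classical adversaries. With quantum side information, the first linear programming bound for codes applies to every fuzzy extractor with growing key length and vanishing error.

**Key words.** fuzzy extractors, secure sketches, entropy loss, nested codes, Elias–Bassalygo bound, linear programming bound

## 1 Introduction

A user enrolls a secret reading $w\in\{0,1\}^n$ and later produces a reading $w'$ that differs from it in at most $t$ positions. A *fuzzy extractor* [DORS08] turns $w$ into a key $R$ and a public string $P$. The key looks uniform given $P$, and it can be recomputed from $P$ and $w'$. The only assumption on $w$ is that its min-entropy is at least $m$. The basic question is how large $m$ must be, and how long $R$ can then be.

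The construction of Dodis, Ostrovsky, Reyzin and Smith puts in $P$ a *secure sketch*, which is enough to recover $w$ itself from $w'$. With an optimal code the sketch costs $n-\log A(n,2t+1)$ bits of entropy, where $A(n,d)$ is the largest size of a binary code of distance $d$. Appendix C of [DORS08] shows that for uniform $w$, neither sketches nor extractors can do better. It conjectures that the constructions retain the most entropy possible for every $m$.

If so, deriving keys from noisy data would be the same problem as building codes. But a fuzzy extractor does not have to recover $w$. It only has to keep apart inputs that lead to *different keys*. We show that this weaker requirement is worth a linear amount of entropy.

**General Results.** We first settle the conjecture for sketches. In any finite metric space $\mathcal M$, the residual entropy $\tilde m$ of a secure sketch satisfies
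$$2^{\tilde m}\le 1+\lceil 2^m\rceil K/|\mathcal M|,$$
where $K$ is the size of the largest code correcting $t$ errors (Theorem 3.1). In the Hamming metric, the code-offset construction with an optimal code achieves $2^{\tilde m}=2^mK/|\mathcal M|$. A substantially better fuzzy extractor must therefore give up on recovering $w$.

**High Error Rates.** Write $t=\lfloor(1-\gamma)n/4\rfloor$. The linear programming bound [MRRW77] says that codes correcting $t$ errors have rate $O(\gamma^2\log(1/\gamma))$. If the *deficiency* $(n-m)/n$ is a constant above this bound, then every secure sketch gives away the entire input of some admissible source.

Our main result, Theorem 4.5, is an efficient fuzzy extractor that tolerates deficiency $\gamma^{1+o(1)}$. Its key has $\gamma^{2+o(1)}n$ bits, which has the same exponent as the best possible key for a uniform input. Theorem 6.1 shows that deficiency $\gamma$ cannot be tolerated. The limit comes from the Elias–Bassalygo bound. That bound is off by a square for codes, but it has the correct exponent for fuzzy extractors.

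| | Deficiency tolerated | Key length $/\,n$ |
|---|---|---|
| Sketch and hash [DORS08], Gilbert–Varshamov code | $\Omega(\gamma^2)$ | $\Omega(\gamma^2)$ |
| Limit for any secure sketch (Theorem 3.1) | $O(\gamma^2\log\frac1\gamma)$ | |
| **This work (Theorem 4.5)** | $\gamma^{1+o(1)}$ | $\gamma^{2+o(1)}$ |
| Limit for any fuzzy extractor (Section 6.1) | $\gamma$ | $O(\gamma^2\log\frac1\gamma)$ |
| Limit with quantum leakage, in qubits$/n$ (Theorem 6.4) | $O(\gamma^2\log\frac1\gamma)$ | |

*Table 1. Error rate $(1-\gamma)/4$, with $n\to\infty$ and then $\gamma\to0$. The limits on fuzzy extractors assume growing key length and vanishing error.*

**Low Error Rates.** Let $L=\log(n/t)$. For $t\le n/2$, $t\le m$ and $2^{-tL}\le\epsilon\le1/2$, Theorem 5.2 gives an efficient fuzzy extractor with entropy loss
$$tL+O\Big(t\log(2m/t)+\sqrt{tL\log(1/\epsilon)}\Big).$$
When $n/t\to\infty$, $m=t(n/t)^{o(1)}$ and $\log(1/\epsilon)=o(tL)$, this is $(1+o(1))tL$, which is optimal. At a small constant error rate the best known codes have redundancy $(2-o(1))tL$. By Theorem 3.1, a secure sketch with our parameters would give binary codes far better than the Gilbert–Varshamov bound.

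**Our Constructions.** Both constructions apply a random linear map to $w$ and correct errors only in its image.

At high error rates we use linear codes $V\subset C$ such that every word of $C\setminus V$ is heavy, although $V$ has many light words. We permute the input at random, publish its coset of $C$, and hash its coset of $V$. The subcode $V$ must be large enough to absorb the adversary's knowledge. Yet adding a word of $V$ must never make a word of $C\setminus V$ light.

We obtain such a pair by placing low-degree polynomials on the nodes of a forest and a Hadamard codeword at each leaf. A leaf is unbalanced only when all the polynomials above it vanish along its path. In $C\setminus V$, few leaves are unbalanced because polynomials have few roots. In a random word of $V$, the unbalanced leaves form a critical branching process, and this gives the estimate on $V^\perp$ needed for security.

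At low error rates we throw the coordinates into buckets and record a parity and a checksum for each bucket. The parities are cheap to correct, and they turn isolated errors into erasures. The main work is to show that this map preserves nearly all the entropy of every source.

**Scope.** Our results concern perfect correctness, under which $w'$ may depend arbitrarily on $P$. If errors are independent of $P$ and occasional failure is allowed, sketches already reach the Shannon bound [DORS08, Section 8.2]. Our gains are asymptotic, and we do not determine the optimum at intermediate error rates.

**Relation to Previous Work.** The code-offset and syndrome constructions go back to [JW99, BBCS91]. For perfect correctness and arbitrary binary sources of given min-entropy, we know of no earlier construction that improves on their entropy loss by a linear term.

There is prior evidence, in other models, that recovering $w$ can be wasteful. Holenstein and Renner [HR05] use preprocessing for one-way key agreement from i.i.d. sources. Canetti, Fuller, Paneth, Reyzin and Smith [CFPRS21] condense each symbol before applying a fuzzy extractor, for structured sources over large alphabets. Our Construction 1 follows the same order of operations, and can also be seen as a seeded form of the biometric embeddings of [DORS08]. Fuller, Reyzin and Smith [FRS16] prove separate impossibility results for sketches and extractors, for families of sources with high fuzzy min-entropy.

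Our two main lower bounds for extractors adapt the posterior sampling argument of Alrabiah and Guruswami [AG26]. They derive the Elias–Bassalygo bound for codes from a classical channel, and the linear programming bounds from quantum channels. Their improved bounds on codes only strengthen our separation.

Hiding a secret in a coset is standard for wiretap channels [OW84], and dual weight enumerators are a standard tool for smoothing codes [DDRT22, PB23]. Lemma 4.1 follows the hypercontractive argument of Gavinsky, Kempe, Kerenidis, Raz and de Wolf [GKKRW08] for hidden matching. They exhibit one extractor that is classically secure and fails against quantum storage. Here we obtain parameters at which *every* fuzzy extractor fails against quantum storage. Our codewords are Boolean functions of Maiorana–McFarland type [McF73]. Section 5 uses the inner-detection, outer-erasure idea from concatenated coding [For66], buckets like those of invertible Bloom tables [GM11], and the coordinatewise accounting of entropy from [NZ96].

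## 2 Preliminaries

Logarithms are base 2, and $h$ is the binary entropy function. We write $|z|$ for Hamming weight, $\mathsf{dis}$ for distance, $\mathbf{SD}$ for statistical distance, and $x_+=\max(x,0)$. A source $W$ has min-entropy at least $m$ if every value has probability at most $2^{-m}$.

### 2.1 Secure Sketches and Fuzzy Extractors

The following definitions are from [DORS08]. Let $\mathcal M$ be a finite metric space.

**Definition 1.** Randomized procedures $(\mathsf{SS},\mathsf{Rec})$ form an *$(\mathcal M,m,\tilde m,t)$-secure sketch* if:

1. $\mathsf{Rec}(w',\mathsf{SS}(w))=w$ with probability one whenever $\mathsf{dis}(w,w')\le t$.
2. For every $W$ of min-entropy at least $m$, no function of $\mathsf{SS}(W)$ equals $W$ with probability above $2^{-\tilde m}$.

**Definition 2.** Randomized procedures $(\mathsf{Gen},\mathsf{Rep})$ form an *$(\mathcal M,m,\ell,t,\epsilon)$-fuzzy extractor* if $\mathsf{Gen}(w)$ outputs a pair $(R,P)$ with $R\in\{0,1\}^\ell$, and:

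1. $\mathsf{Rep}(w',P)=R$ with probability one whenever $\mathsf{dis}(w,w')\le t$.
2. For every $W$ of min-entropy at least $m$, the pair $(R,P)\leftarrow\mathsf{Gen}(W)$ satisfies $\mathbf{SD}((R,P),(U_\ell,P))\le\epsilon$, where $U_\ell$ is uniform and independent.

The *entropy loss* of a fuzzy extractor is $m-\ell$. *Efficient* means expected polynomial time. For the Hamming metric on $\{0,1\}^n$ we write $n$ in place of $\mathcal M$.

### 2.2 Codes

A subset of $\mathcal M$ *corrects $t$ errors* if no point is within distance $t$ of two of its elements. Let $K(\mathcal M,t)$ be the largest size of such a subset. In the Hamming cube it equals $A(n,2t+1)$. If $d/n\to\delta\in(0,1/2)$, the first linear programming bound [MRRW77] states that
$$\log A(n,d)\le (R_{\rm LP}(\delta)+o(1))\,n,\qquad R_{\rm LP}(\delta)=h\Big(\tfrac12-\sqrt{\delta(1-\delta)}\Big).\tag{1}$$
In particular, $R_{\rm LP}((1-\gamma)/2)=O(\gamma^2\log(1/\gamma))$.

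We use two standard kinds of codes. Appendix A derives the first statement from known results on algebraic-geometry codes.

**Lemma 2.1.** *Let $r\ge8$ be a power of two, let $\mathbb F=\mathbb F_{r^2}$, and let $N\ge1$. There is an integer $0\le g\le4N/r$ for which the following can be constructed in time $\mathrm{poly}(N,r)$.*

*(a) For $0\le u<N$, a linear code in $\mathbb F^N$ of dimension at least $u+1-g$ whose nonzero words have at most $u$ zero coordinates.*

*(b) For $d\ge1$, a linear map $H$ on $\mathbb F^N$ with at most $d+2g$ output symbols. Whenever $2e+f\le d$, a vector $v$ can be recovered in time $\mathrm{poly}(N,r)$ from $Hv$ and a copy of $v$ with $e$ errors and $f$ erasures.*

**Fact 2.2** ([GS00]). *There is a constant $c_0$ such that for all $B\ge1$ and $N\ge c_0B$, one can construct in polynomial time an $\mathbb F_2$-linear map $E:\mathbb F_2^B\to\mathbb F_{256}^N$ with the following property. Given any word, one can list in polynomial time all $\mu$ for which $E(\mu)$ agrees with the word in at least $N/120$ positions.*

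The concatenated codes of [GS00] have constant rate and are list decodable from any fixed agreement above $1/256$, in particular from $1/240$. Repeating a codeword and padding with fewer than $N/240$ zeros gives every length $N\ge c_0B$.

## 3 Metric-Independent Results

### 3.1 Secure Sketches Cannot Beat Codes

The lower bound of [DORS08] asks for the largest code inside a set of $2^m$ points, a quantity that is hard to determine. We avoid it by fixing the sketch first and then choosing the set at random.

**Theorem 3.1.** *Let $0\le m\le\log|\mathcal M|$. Every $(\mathcal M,m,\tilde m,t)$-secure sketch satisfies*
$$2^{\tilde m}\le1+\frac{\lceil2^m\rceil\,K(\mathcal M,t)}{|\mathcal M|}.$$

*Proof.* Put $N=|\mathcal M|$, $K=K(\mathcal M,t)$, $a=\lceil2^m\rceil$ and $x=aK/N$. Let $p(v|w)=\Pr[\mathsf{SS}(w)=v]$. Choose a uniformly random $a$-element set $T\subseteq\mathcal M$, and let $W$ be uniform on $T$. The best probability of guessing $W$ from its sketch is
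$$G(T)=\frac1a\sum_v\max_{w\in T}p(v|w).$$

Fix $v$. By correctness, the points with $p(v|w)>0$ form a code correcting $t$ errors. Extend them to a list of $K$ distinct points $w_1,\dots,w_K$, in nonincreasing order of $p(v|w_j)$.

Let $\pi_j$ be the probability that $w_j$ is the first member of the list that lies in $T$. By symmetry, $\pi_j$ is nonincreasing in $j$. Also $\sum_j\pi_j\ge1-(1-K/N)^a\ge1-e^{-x}$. Chebyshev's sum inequality gives
$$\mathbb E_T\max_{w\in T}p(v|w)=\sum_j\pi_j\,p(v|w_j)\ge\frac{1-e^{-x}}K\sum_wp(v|w).$$

Summing over $v$ gives $\mathbb E\,G(T)\ge(1-e^{-x})/x\ge1/(1+x)$. Security requires $G(T)\le2^{-\tilde m}$ for every $T$. ∎

For sketches, this proves the conjecture of [DORS08] up to the additive 1 and the rounding of $2^m$. It matches their code-offset construction for the Hamming metric and their permutation construction for set difference, each with an optimal code.

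### 3.2 Sketching a Condensed Input

Let $Y_\omega$ be a family of maps from $\mathcal M$ to binary strings of a fixed length, indexed by a random seed $\omega$. Let $S$ map these strings into a finite set $\mathcal S$. Suppose that $Y_\omega(w)$ can always be computed from $\omega$, the value $S(Y_\omega(w))$, and any $w'$ within distance $t$ of $w$.

**Construction 1.** To compute $\mathsf{Gen}(w)$, choose $\omega$ and a uniformly random $\mathbb F_2$-linear map $\mathsf{Hash}$ with $\ell$ output bits. Output
$$R=\mathsf{Hash}(Y_\omega(w)),\qquad P=\big(\omega,\ \mathsf{Hash},\ S(Y_\omega(w))\big).$$
To compute $\mathsf{Rep}(w',P)$, recover $Y_\omega(w)$ and hash it.

This is perfectly correct. Its security follows from a form of the leftover hash lemma [HILL99].

**Lemma 3.2.** *Let $W,W'$ be independent copies of a source. Let $\mathcal G$ be a set of pairs with $\Pr[(\omega,W)\notin\mathcal G]\le\epsilon_0$, and put*
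$$\mathrm{Col}=\Pr\big[(\omega,W)\in\mathcal G\text{ and }Y_\omega(W)=Y_\omega(W')\big].$$
*Then $\mathbf{SD}((R,P),(U_\ell,P))\le\epsilon_0+\frac12\sqrt{2^\ell\,|\mathcal S|\,\mathrm{Col}}$.*

*Proof.* The probability mass outside $\mathcal G$ contributes at most $\epsilon_0$. For the rest, fix $\omega$ and let $\nu(y)=\Pr_W[(\omega,W)\in\mathcal G,\ Y_\omega(W)=y]$. Let $\nu_s$ be the restriction of $\nu$ to $S^{-1}(s)$.

Distinct strings collide under $\mathsf{Hash}$ with probability $2^{-\ell}$. Expanding the square therefore gives
$$\mathbb E_{\mathsf{Hash}}\sum_{r}\Big(\nu_s(\mathsf{Hash}^{-1}(r))-2^{-\ell}\|\nu_s\|_1\Big)^2\le\|\nu_s\|_2^2.$$
By Cauchy–Schwarz over the pairs $(r,s)$, the contribution of this $\omega$ is at most $\frac12\sqrt{2^\ell|\mathcal S|\,\|\nu\|_2^2}$. Now average over $\omega$, using concavity of the square root and $\mathbb E_\omega\|\nu\|_2^2\le\mathrm{Col}$. ∎

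## 4 A Construction for High Error Rates

Let $V\subset C\subseteq\mathbb F_2^n$ be linear codes. We apply Construction 1 with a uniformly random permutation $\pi$ of the coordinates as the seed, and with
$$Y_\pi(w)=\pi(w)+V,\qquad S(y+V)=y+C.\tag{2}$$
Cosets are represented by their syndromes.

Suppose every word of $C\setminus V$ has weight greater than $2t$. Given $w'$ and a representative $v$ of $\pi(w)+C$, the word $\pi(w')+v$ is within distance $t$ of the codeword $c=\pi(w)+v$. All codewords within this distance lie in $c+V$. Finding that coset recovers $Y_\pi(w)=v+c+V$.

### 4.1 Security from the Dual Weight Enumerator

Write $A_V(\beta)=\sum_{z\in V^\perp}\beta^{|z|}$. This one number controls all sources of deficiency at most $\beta/4$.

**Lemma 4.1.** *Suppose all words of $V$ have even weight, and let $0<\beta\le1$. If $W,W'$ are independent copies of a source of min-entropy at least $n-\beta n/4$, then*
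$$\Pr[\pi(W)+\pi(W')\in V]\le(n+3)\,A_V(\beta)\,|V|/2^n.$$

*Proof.* Let $\Delta=\beta n/4$ and $f(w)=2^n\Pr[W=w]$. Under the uniform measure, $\mathbb Ef=1$ and $0\le f\le2^\Delta$. The Fourier coefficients of $f$ are $\hat f(z)=\mathbb E(-1)^{z\cdot W}$. Put $F_i=\sum_{|z|=i}\hat f(z)^2$, and let $A_i$ count the words of weight $i$ in $V^\perp$. Then
$$\Pr[\pi(W)+\pi(W')\in V]=\frac{|V|}{2^n}\sum_{i=0}^n\frac{A_iF_i}{\binom ni}.\tag{3}$$

*Extreme weights.* The Bonami–Beckner inequality [OD14, Chapter 9] states that $\sum_z\theta^{|z|}\hat f(z)^2\le\|f\|_{1+\theta}^2$ for every real function $f$ and $0\le\theta\le1$. In our case $\|f\|_{1+\theta}^2\le2^{2\Delta\theta}$. For $1\le i\le\beta n/2$, take $\theta=2i/(\beta n)$ to get
$$F_i\le\theta^{-i}2^{2\Delta\theta}=(\beta n/i)^i\le\beta^i\binom ni.$$
Applying the same argument to $(-1)^{|w|}f(w)$ gives the same bound on $F_{n-i}$. Also $F_0,F_n\le1$. The all-ones word lies in $V^\perp$, so $A_{n-i}=A_i$. Hence the terms with $\min(i,n-i)\le\beta n/2$ contribute at most $2A_V(\beta)$ to the sum in (3).

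*Middle weights.* Let $Z_p$ have independent coordinates, each equal to 1 with probability $p$. Then $\Pr[Z_p\in V^\perp]=\mathbb E_{c\in V}(1-2p)^{|c|}$. For each remaining $i$, the value $p=i/n$ satisfies $|1-2p|\le1-\beta$ and $\Pr[|Z_p|=i]\ge1/(n+1)$. Therefore
$$\frac{A_i}{(n+1)\binom ni}\le\Pr[Z_p\in V^\perp]\le\Pr[Z_{\beta/2}\in V^\perp]=\Big(1-\frac\beta2\Big)^nA_V\Big(\frac{\beta}{2-\beta}\Big)\le e^{-\beta n/2}A_V(\beta).$$
By Parseval's identity, $\sum_iF_i=\mathbb Ef^2\le2^\Delta\le e^{\beta n/2}$. So these terms contribute at most $(n+1)A_V(\beta)$. ∎

### 4.2 The Nested Codes

Fix an integer $D\ge2$ and put $k=2D+1$. Let $q$ be a power of two with
$$q>\max(256,\ 120k,\ c_0).\tag{4}$$
Put $Q=q^D$. For now, assume that $n=BQ^2$ for an integer $B\ge1$.

Take a forest of $B$ complete $q$-ary trees of depth $D$, with the children of each node indexed by $\mathbb F_q$. It has $BQ$ leaves and $M=B(Q-1)/(q-1)$ internal nodes, and $2B<M\le2BQ/q$. The $n$ coordinates are the pairs $(x,y)$, where $x$ is a leaf and $y\in\mathbb F_q^D$. Thus each leaf owns a *block* of $Q$ coordinates.

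We encode a message $\mu\in\mathbb F_2^B$ on the internal nodes in two ways. The first provides distance, and the second is used only for efficient decoding.

- Apply Lemma 2.1(a) with $r=Q$, $N=M$ and $u=2B$. Since $g\le8B/q\le B$, the code has dimension at least $B$. Identify $\mathbb F_{Q^2}$ with $\mathbb F_q^{2D}$. We obtain an $\mathbb F_2$-linear assignment of a *label* $(\lambda_{v,1}(\mu),\dots,\lambda_{v,2D}(\mu))$ to each internal node $v$. If $\mu\ne0$, at most $2B$ labels are zero.
- Apply Fact 2.2, with positions indexed by the $Bq^{D-1}\ge c_0B$ nodes of depth $D-1$. Embed $\mathbb F_{256}$ in $\mathbb F_q$ as an $\mathbb F_2$-subspace. Set $\lambda_{v,k}(\mu)=E(\mu)_v$ at these nodes, and $\lambda_{v,k}(\mu)=0$ elsewhere.

**Construction 2.** A codeword is specified by a message $\mu$, an element $a_v\in\mathbb F_q$ for each internal node $v$, and a bit $b_x$ for each leaf $x$.

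1. Give each internal node the polynomial $p_v(X)=a_v+\sum_{i=1}^k\lambda_{v,i}(\mu)X^i$.
2. Suppose the path to leaf $x$ visits the internal nodes $v_1,\dots,v_D$ and leaves $v_d$ through child $\xi_d$. Define the *frequency* of $x$ as
$$\phi(x)=\big(p_{v_1}(\xi_1),\dots,p_{v_D}(\xi_D)\big)\in\mathbb F_q^D.$$
3. Set $c(x,y)=b_x+\mathrm{Tr}\langle\phi(x),y\rangle$, where $\mathrm{Tr}$ is the trace from $\mathbb F_q$ to $\mathbb F_2$.

Let $C$ be the set of all these words, and let $V$ be the set of those with $\mu=0$.

The word $c$ depends $\mathbb F_2$-linearly on $(\mu,a,b)$, so both codes are linear. A block has weight exactly $Q/2$ if its frequency is nonzero, and is constant otherwise. In particular, all weights are even.

Call a node *alive* if $p_v(\xi)=0$ at every step $(v,\xi)$ on the path from its root to it. All roots are alive. A leaf is alive exactly when its frequency is zero.

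**Lemma 4.2.** *Every codeword with $\mu\ne0$ has weight at least $(1-3qk^D/Q)\,n/2$.*

*Proof.* Let $N_d$ count the alive nodes at depth $d$, and let $z_d$ count the nodes at depth $d$ with zero label. At a node with nonzero label, $p_v$ is a nonzero polynomial of degree at most $k$, whatever $a_v$ is. Such a node has at most $k$ alive children. Hence $N_{d+1}\le kN_d+qz_d$.

Since $N_0=B$ and $\sum_dz_d\le2B$, we get $N_D\le k^D(B+2qB)\le3qk^DB$. Each of the other $BQ-N_D$ leaves contributes weight $Q/2$. ∎

**Lemma 4.3.** *For $\beta=1/(qQ)$, we have $A_V(\beta)\le(1+2/q^2)^B$.*

*Proof.* Expanding the product gives the MacWilliams identity
$$A_V(\beta)=\mathbb E_{c\in V}\prod_{i=1}^n\big(1+\beta(-1)^{c_i}\big).$$
A uniform word of $V$ is obtained by choosing all $a_v$ and $b_x$ independently and uniformly.

Fix the $a_v$. A block of nonzero frequency contributes $(1-\beta^2)^{Q/2}\le1$ to the product. A block of zero frequency, averaged over $b_x$, contributes
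$$\tfrac12\big((1+\beta)^Q+(1-\beta)^Q\big)\le\cosh(1/q)\le1+q^{-2}.$$
The trees are independent, so $A_V(\beta)\le\big(\mathbb E(1+q^{-2})^Z\big)^B$, where $Z$ is the number of alive leaves in one tree.

Here $p_v=a_v$ is constant. So an alive node has $q$ alive children with probability $1/q$ and none otherwise, independently of the other nodes. Consequently $\mathbb E(1+q^{-2})^Z=1+\eta_D$, where
$$\eta_0=q^{-2},\qquad \eta_{d+1}=\frac{(1+\eta_d)^q-1}q.$$

If $\eta_d\le2/q^2$, then $(1+\eta_d)^q\le1+q\eta_d+(q\eta_d)^2$, and so $\eta_{d+1}\le(1+2/q)\eta_d$. By (4), $(1+2/q)^D\le2$. Induction gives $\eta_d\le(1+2/q)^dq^{-2}\le2/q^2$ for all $d\le D$. ∎

The two lemmas show where the gain comes from. Up to the factors $q$ and $k^D$, both the shortfall from relative weight $1/2$ and the tolerated deficiency are $1/Q$. For an ordinary code, the second would be about the square of the first.

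### 4.3 Decoding

**Lemma 4.4.** *Fix $q$ and $D$, and suppose $2t<(1-3qk^D/Q)n/2$. Given a word $\tilde c$ within distance $t$ of some $c\in C$, one can find $c+V$ in time polynomial in $n$.*

*Proof.* It suffices to find the message $\mu$ of $c$.

For each leaf $x$, the squared Fourier coefficients of $y\mapsto(-1)^{\tilde c(x,y)}$ form a probability distribution on $\mathbb F_q^D$. Let $\nu_x$ be its marginal on the last coordinate. If a fraction $e_x$ of the block is corrupted, the frequency $\phi(x)$ has mass $(1-2e_x)^2$. The average of $e_x$ is at most $1/4$, so by convexity this mass averages at least $1/4$.

For a node $v$ of depth $D-1$ and a polynomial $p$ of degree at most $k$, define
$$\mathrm{score}_v(p)=\frac1q\sum_{\xi\in\mathbb F_q}\nu_{(v,\xi)}(p(\xi)),$$
where $(v,\xi)$ denotes child $\xi$ of $v$. Scores lie in $[0,1]$, and $\mathrm{score}_v(p_v)$ averages at least $1/4$. So it is at least $1/8$ for at least one eighth of these nodes.

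At any node, at most 15 polynomials have score at least $1/8$. Indeed, suppose $p_1,\dots,p_{16}$ all do. For each $\xi$,
$$\sum_i\nu_{(v,\xi)}(p_i(\xi))\le1+\#\{i<j:p_i(\xi)=p_j(\xi)\}.$$
Averaging over $\xi$ gives $2\le1+120k/q$, contrary to (4).

Compute these lists by exhaustive search. For each $i\le15$, form a word whose symbol at $v$ is the coefficient of $X^k$ in the $i$th polynomial on the list of $v$. Use 0 if that polynomial is missing or if the coefficient lies outside the embedded $\mathbb F_{256}$. One of the 15 words agrees with $E(\mu)$ in at least a $1/120$ fraction of positions. Fact 2.2 therefore yields a polynomial-size list containing $\mu$.

For each candidate message, compute the distance from $\tilde c$ to the corresponding coset of $V$. The minimization over $(a,b)$ splits into one search of constant size for each tree. By Lemma 4.2 and linearity, only $\mu$ gives distance at most $t$. ∎

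### 4.4 Parameters

**Theorem 4.5.** *For every sufficiently small constant $\gamma>0$ there is*
$$\Gamma=2^{O\left(\sqrt{\log(1/\gamma)\log\log(1/\gamma)}\right)}$$
*such that for all sufficiently large $n$ there is an efficient $(n,m,\ell,t,\epsilon)$-fuzzy extractor with*
$$t=\Big\lfloor\frac{(1-\gamma)n}4\Big\rfloor,\qquad m=n-\frac{\gamma n}\Gamma,\qquad \ell=\Big\lfloor\frac{\gamma^2n}\Gamma\Big\rfloor,\qquad\epsilon=2^{-\gamma^2n/\Gamma}.$$

*Proof.* Let $\Lambda=\log(1/\gamma)$ and $D=\lceil\sqrt{\Lambda/\log\Lambda}\,\rceil$. Let $q$ be the least power of two with $q^{D-1}\ge6k^D/\gamma$. Then $3qk^D/Q\le\gamma/2$. Since $q\ge2^{\Lambda/D}$, condition (4) holds for small $\gamma$. Minimality gives $q^{D-1}<2^{D-1}\cdot6k^D/\gamma$, and hence
$$q=2^{O(\sqrt{\Lambda\log\Lambda})},\qquad Q\le\gamma^{-1}2^{O(\sqrt{\Lambda\log\Lambda})}.\tag{5}$$

Put $B=\lfloor n/Q^2\rfloor$ and $n_0=BQ^2$, and use only the first $n_0$ bits of the input. This increases neither the number of errors nor the number of missing bits of min-entropy.

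For large $n$ we have $2t<(1-\gamma/2)n_0/2$. By Lemmas 4.2 and 4.4, Construction 1 with the maps (2) is perfectly correct and efficient. Lemma 4.2 also shows that distinct messages give distinct cosets of $V$, so $|C|=2^B|V|$.

Suppose the source lacks at most $n_0/(4qQ)$ bits of min-entropy. We have $|\mathcal S|=2^{n_0}/|C|$, so Lemmas 4.1 and 4.3 give
$$|\mathcal S|\,\mathrm{Col}\le(n_0+3)(1+2/q^2)^B\,2^{-B}\le2^{-3B/4}$$
for large $n$. By Lemma 3.2 with $\epsilon_0=0$, a key of length at most $B/4$ has error at most $2^{-B/4}$. The stated parameters now follow from (5). ∎

**Corollary 4.6.** *Let $\gamma$ be a sufficiently small constant, and let $m,t$ be as in Theorem 4.5. For every perfectly correct sketching procedure for $t$ errors, there is a source of min-entropy at least $m$ whose value can be guessed from its sketch with probability $1-2^{-\Omega(n)}$.*

*Proof.* For small $\gamma$ we have $\gamma/\Gamma>R_{\rm LP}((1-\gamma)/2)$. By (1), $\lceil2^m\rceil A(n,2t+1)/2^n=2^{-\Omega(n)}$. Apply Theorem 3.1. ∎

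At these parameters, sketching and hashing yields no key with any code, while Theorem 4.5 yields a key of linear length. This refutes the conjecture of [DORS08] for fuzzy extractors.

## 5 A Construction for Low Error Rates

In this section $1\le t\le m\le n$ are integers with $t\le n/2$. We put $L=\log(n/t)\ge1$ and assume $2^{-tL}\le\epsilon\le1/2$. Define
$$\kappa=\log(4/\epsilon),\qquad J=\max\big(1,\sqrt{\kappa L/t}\,\big),\qquad B=\lceil2^Jm^2/t\rceil.$$
Then $\kappa\le3tL$ and $J\le2L$, so $2t\le B\le\mathrm{poly}(n)$. Let $r$ be the least power of two with $r\ge8\cdot2^{L/2}B/t$, and let $\mathbb F=\mathbb F_{r^2}$.

**Construction 3.** Apply Construction 1 with the following maps.

1. The seed gives each coordinate $i$ a bucket $b(i)\in[B]$ and a tag $\alpha_i\in\mathbb F$, all independent and uniform.
2. The value $Y_\omega(w)$ lists a parity and a checksum for each bucket $j$:
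$$\mathrm{par}_j=\sum_{b(i)=j}w_i\bmod2,\qquad \mathrm{sum}_j=\sum_{b(i)=j}w_i\alpha_i.$$
3. The public value is $S=(H_1\mathrm{par},H_2\mathrm{sum})$, with both maps from Lemma 2.1(b). The map $H_2$ is over $\mathbb F$ and has $d=t$. The map $H_1$ has $d=2t$ and is over $\mathbb F_{r_1^2}$, where $r_1$ is the least power of two that is at least $8B/t$.

**Recovery.** Suppose $\mathsf{dis}(w,w')\le t$. The parity vectors of $w$ and $w'$ differ in $f\le t$ buckets, so $H_1$ lets us recover $\mathrm{par}$. Erase the checksums of $w'$ in those $f$ buckets. Any other bucket with a wrong checksum contains at least two flipped bits. If there are $e$ such buckets, then $2e+f\le t$, so $H_2$ lets us recover $\mathrm{sum}$. This works for every seed and takes polynomial time.

**Length of the public value.** For $H_1$ we have $g\le t/2$, so its output has $O(t\log(2B/t))$ bits. For $H_2$ we have $2g\le t2^{-L/2}$ and $\log|\mathbb F|\le L+2\log(B/t)+8$. Since $L2^{-L/2}=O(1)$,
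$$\log|\mathcal S|\le tL+O\big(t\log(2B/t)\big).\tag{6}$$

It remains to show that $Y_\omega$ loses little entropy.

**Lemma 5.1.** *Let $W$ be uniform on $2^m$ strings. In the notation of Lemma 3.2, there is a set $\mathcal G$ with $\epsilon_0\le3\cdot2^{-\kappa}$ and*
$$\mathrm{Col}\le2^{-m+7t+3\kappa+\kappa L/J}.$$

*Proof.* For $w$ in the support of $W$, let
$$\sigma_i=\sigma_i(w)=-\log\Pr[W_i=w_i\mid W_{<i}=w_{<i}].$$
Then $\sum_i\sigma_i=m$. Let $s_j=\sum_{b(i)=j}\sigma_i$ be the load of bucket $j$. We will show that little entropy is lost apart from the load in excess of $L+1$ in each bucket. The set $\mathcal G$ is defined by three conditions on $(b,w)$, each of which fails with probability at most $2^{-\kappa}$.

*Large coordinates.* Let $X=\sum_i(\sigma_i-L)_+$. Given $W_{<i}$, at most one value of $W_i$ has probability $p<2^{-L}$. It contributes $\sqrt{p2^{-L}}\le2^{-L}$ to the conditional expectation of $2^{(\sigma_i-L)_+/2}$. That expectation is therefore at most $1+2^{-L}$, and $\mathbb E\,2^{X/2}\le(1+2^{-L})^n\le e^t$. By Markov's inequality, except with probability $2^{-\kappa}$,
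$$X\le2\kappa+3t.\tag{7}$$

*Overfull buckets.* Fix $w$, let $\sigma_i'=\min(\sigma_i,L)$, and define
$$X'=\sum_j\Big(\sum_{b(i)=j}\sigma_i'-L-1\Big)_+.$$
Assign the coordinates to buckets one at a time. Coordinate $i$ raises $X'$ by at most $\sigma_i'$, and only if its bucket already has truncated load above 1. There are at most $m$ such buckets. By convexity, $2^{J\sigma_i'/L}-1\le2^J\sigma_i'/L$. Hence
$$\mathbb E_b\,2^{JX'/L}\le\prod_i\Big(1+\frac mB\cdot\frac{2^J\sigma_i'}L\Big)\le\exp\Big(\frac{2^Jm^2}{BL}\Big)\le e^{t/L}.$$
Except with probability $2^{-\kappa}$,
$$X'\le\kappa L/J+2t.\tag{8}$$

*Agreement outside a set of buckets.* For every $T\subseteq[n]$,
$$\mathbb E_{w\leftarrow W}\Big[\Pr[W'_T=w_T]\,2^{\sum_{i\in T}\sigma_i}\Big]=\sum_w\Pr[W'_T=w_T]\prod_{i\notin T}\Pr[W_i=w_i\mid W_{<i}=w_{<i}]\le1.$$
Here $w$ ranges over the support. To see the inequality, fix $w_T$ and sum the product over the other coordinates, from last to first. The result is at most 1.

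For $I\subseteq[B]$, let $p_I(w)$ be the probability that $W'$ agrees with $w$ on all coordinates outside the buckets in $I$. Define
$$\Phi=\sum_{I\subseteq[B]}(t/B)^{|I|}\,p_I(w)\,2^{m-\sum_{j\in I}s_j}.$$
For each fixed $b$, the preceding inequality gives $\mathbb E_w\Phi\le(1+t/B)^B\le e^t$. Except with probability $2^{-\kappa}$,
$$\Phi\le2^{\kappa+2t}.\tag{9}$$

*Collisions.* Let $\mathcal G$ consist of the pairs $(\omega,w)$ that satisfy (7), (8) and (9). These conditions do not involve the tags. Fix such a pair $(b,w)$.

If $w'$ differs from $w$ in exactly the buckets in $I$, their checksums all agree with probability $|\mathbb F|^{-|I|}$ over the tags. We have $|\mathbb F|\ge2^{L+1}B/t$. For every $I$ we also have $\sum_{j\in I}(s_j-L-1)\le X+X'$. Therefore
$$\Pr_{\alpha,W'}[Y_\omega(W')=Y_\omega(w)]\le\sum_Ip_I(w)\,(t/B)^{|I|}\,2^{-(L+1)|I|}\le2^{-m}\,\Phi\,2^{X+X'}.$$
Substituting (7), (8) and (9) proves the lemma. ∎

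**Theorem 5.2.** *Let $1\le t\le m\le n$ be integers with $t\le n/2$. Let $L=\log(n/t)$ and $2^{-tL}\le\epsilon\le1/2$. There is an efficient $(n,m,\ell,t,\epsilon)$-fuzzy extractor with*
$$\ell\ge m-tL-O\Big(t\log(2m/t)+\sqrt{tL\log(1/\epsilon)}\Big).$$

*Proof.* Every source of min-entropy at least $m$ is a mixture of uniform distributions on $2^m$ strings. The statistical distance in Definition 2 is convex in the source, so it suffices to consider these.

Take $\ell=\lfloor m-\log|\mathcal S|-7t-5\kappa-\kappa L/J\rfloor$, or the empty key if this is negative. Lemmas 3.2 and 5.1 bound the error by $4\cdot2^{-\kappa}=\epsilon$.

To bound the loss, use (6) and $\log(2B/t)=O(J+\log(2m/t))$. Each of $tJ$, $\kappa L/J$ and $\kappa$ is $O(t+\sqrt{tL\kappa})$, and $\kappa\le3\log(1/\epsilon)$. ∎

## 6 Matching Impossibility Results

The bounds in this section apply to all fuzzy extractors, efficient or not. We use the following consequence of perfect correctness:

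$(\ast)$ If $\mathsf{Gen}(w)$ can output $(r,p)$, and $\mathsf{Gen}(w')$ can output $(r',p)$ with $r'\ne r$, then $\mathsf{dis}(w,w')\ge2t+1$.

Otherwise some string is within distance $t$ of both inputs, and $\mathsf{Rep}$ would have to return both keys on it.

### 6.1 The Elias–Bassalygo Bound for Fuzzy Extractors

**Theorem 6.1.** *If an $(n,m,\ell,t,\epsilon)$-fuzzy extractor exists and $\binom nu\ge2^m$, then*
$$(2t+1)\,(1-2^{-\ell}-\epsilon)\le\frac{2u(n-u)}n.$$

*Proof.* Let $W$ be uniform on the strings of weight $u$, and let $(R,P)\leftarrow\mathsf{Gen}(W)$. Given $P$, draw an independent sample $(W',R')$ from the conditional distribution of $(W,R)$.

The guess $R'$ uses only $P$, so $\Pr[R'=R]\le2^{-\ell}+\epsilon$. By $(\ast)$, the left side of the claim is at most $\mathbb E\,\mathsf{dis}(W,W')$.

Let $\theta_i=\Pr[W_i=1\mid P]$, which has mean $u/n$. By concavity,
$$\mathbb E\,\mathsf{dis}(W,W')=\sum_i\mathbb E[2\theta_i(1-\theta_i)]\le2u(n-u)/n.\qquad∎$$

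Suppose $t/n\to\tau\in(0,1/4)$, $\ell\to\infty$ and $\epsilon\to0$. The theorem then gives
$$\frac mn\ge h\Big(\frac{1-\sqrt{1-4\tau}}2\Big)-o(1).\tag{10}$$
For $\tau=(1-\gamma)/4$ we have $h((1-\sqrt\gamma)/2)>1-\gamma$, so deficiency $\gamma$ cannot be tolerated.

For the key length, Lemma C.2 of [DORS08], applied to the uniform source, gives $\ell\le\log A(n,2t+1)-\log(1-\epsilon)$. By (1), this is $O(\gamma^2\log(1/\gamma))n$. So both the deficiency and the key length in Theorem 4.5 are optimal up to factors $\gamma^{o(1)}$.

### 6.2 Entropy Loss at Low Error Rates

The next bound is the familiar observation that the tolerated errors can themselves carry entropy (see [CFPRS21]).

**Lemma 6.2.** *Let $1\le t\le n/2$, $m\le n/2$ and $\epsilon\le1/2$. Every $(n,m,\ell,t,\epsilon)$-fuzzy extractor has $\ell\le(m-t\log(n/t)+2t)_++2$.*

*Proof.* Let $\mathrm{Vol}\ge(n/4t)^t$ be the size of a radius-$t$ ball in dimension $\lfloor n/2\rfloor$. Put $a=\lceil(m-\log\mathrm{Vol})_+\rceil$.

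Let the first $a$ bits of $W$ be uniform. Independently, let the last $\lfloor n/2\rfloor$ bits be uniform on the ball around zero. Set all other bits to zero. This source has min-entropy at least $m$.

By correctness, $P$ and the first $a$ bits of $W$ determine $R$. So $R$ has at most $2^a$ possible values given $P$. This forces $1-2^{a-\ell}\le\epsilon$, and hence $\ell\le a+1$. ∎

Combining this with Theorem 5.2 gives the following.

**Corollary 6.3.** *Suppose $n/t\to\infty$, $m=t(n/t)^{o(1)}$ and $m\ge(1+\Omega(1))\,t\log(n/t)$. Suppose also that $\epsilon\le1/2$ and $\log(1/\epsilon)=o(t\log(n/t))$. Then the least entropy loss of an $(n,m,\ell,t,\epsilon)$-fuzzy extractor is $(1+o(1))\,t\log(n/t)$, and an efficient construction attains this.*

### 6.3 Quantum Side Information

Suppose $W$ is uniform, and the adversary stores some information about it before $P$ is generated. Theorem 4.5 tolerates $\gamma n/(2\Gamma)$ stored classical bits, because the conditional min-entropy then falls below $m$ only with exponentially small probability. No fuzzy extractor with a long key tolerates a comparable number of qubits.

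**Theorem 6.4.** *Fix $0<\delta<1/2$ and $\rho>R_{\rm LP}(\delta)$. There is $c>0$ such that the following holds for all large $n$. Let $(\mathsf{Gen},\mathsf{Rep})$ be perfectly correct for $t=\lfloor\delta n/2\rfloor$ errors, and let $W$ be uniform. An adversary who stores $\rho n$ qubits about $W$ and then sees $P$ can guess $R$ with probability at least $c$.*

*Proof.* We use the pure-state channel as in [AG26]. For subnormalized states $\varrho_x$ with sum $\varrho$, the *pretty good measurement* has operators $\varrho^{-1/2}\varrho_x\varrho^{-1/2}$. Merging its outcomes gives the pretty good measurement of the merged ensemble. Discarding a subsystem cannot decrease its error probability [AG26, Lemma 10].

Choose $0<\delta'<\delta$ with $R_{\rm LP}(\delta')<\rho$, and let $\theta=\frac12-\sqrt{\delta'(1-\delta')}$. First let the adversary store the $n$ qubits
$$\bigotimes_{i=1}^n\Big(\sqrt{1-\theta}\,|0\rangle+(-1)^{W_i}\sqrt\theta\,|1\rangle\Big).$$
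On a single qubit, the pretty good measurement for $W_i$ is the Hadamard-basis measurement. Its error is $\frac12-\sqrt{\theta(1-\theta)}=\delta'$.

The adversary applies the pretty good measurement for $(W,R)$ to all the qubits together with $P$, and obtains $(W',R')$. By the two properties above, $\Pr[W_i'\ne W_i]\le\delta'$ for every $i$.

Since $P$ is classical, the measurement is block diagonal in $P$. So $(R',P)$ is always a possible output of $\mathsf{Gen}(W')$. By $(\ast)$ and Markov's inequality,
$$\Pr[R'\ne R]\le\frac{\delta'n}{2t+1}=\frac{\delta'}\delta+o(1).$$

Finally, project the stored state onto the basis vectors of weight at most $\theta n+n^{2/3}$, and renormalize. For every value of $W$, this changes the state by $o(1)$ in trace distance. The subspace has dimension $2^{(h(\theta)+o(1))n}$, and $h(\theta)=R_{\rm LP}(\delta')<\rho$. So the state fits in $\rho n$ qubits, and we may take $c=(1-\delta'/\delta)/2$. ∎

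**An Open Question.** Bound (10) on $m$ is tight up to a factor $1+o(1)$ as $\tau\to0$, by Theorem 5.2. It gives the right exponent for $n-m$ as $\tau\to1/4$, by Theorem 4.5. We do not know whether it is the exact threshold at any fixed $\tau\in(0,1/4)$.

## Appendix A. Proof of Lemma 2.1

This material is standard. We include it because we need every block length.

Suppose a function field over $\mathbb F$ has genus $g$ and distinct rational places $P_1,\dots,P_N,P_\infty$. For $0\le u<N$, let $C_u$ be the code obtained by evaluating the Riemann–Roch space $\mathcal L(uP_\infty)$ at $P_1,\dots,P_N$. It has dimension at least $u+1-g$, and its nonzero words have at most $u$ zeros. This is (a).

Given generator matrices for these codes, the basic decoding algorithm [SV90], applied to the unerased positions, corrects $e$ errors and $f$ erasures in $C_u$ whenever $2e+f<N-u-g$. For (b), take a parity-check matrix of $C_u$ with $u=N-d-g-1$. It has at most $d+2g$ rows. Subtracting any vector with the given syndrome reduces recovery to decoding. If this $u$ is negative, take $H$ to be the identity.

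It remains to find such a field with $g\le4N/r$ and computable generator matrices. If $N\le r^2$, use the rational function field. Otherwise use the tower of [GS96],
$$F_1=\mathbb F(x_1),\qquad F_{i+1}=F_i(x_{i+1}),\qquad x_{i+1}^r+x_{i+1}=\frac{x_i^r}{x_i^{r-1}+1}.$$
We need the following known properties.

- $F_i$ has genus at most $r^i$.
- The $r^2-r$ finite rational places of $F_1$ with $x_1^r+x_1\ne0$ split completely. This gives $(r-1)r^i$ rational places of $F_i$.
- The pole of $x_1$ is totally ramified.
- $F_i/F_{i-1}$ is Galois, with automorphisms $x_i\mapsto x_i+a$ for $a^r+a=0$.
- Generator matrices of the one-point codes on the split places can be computed in time polynomial in their length [SAKSD01].

Let $G$ be the least power of two with $(r-1)G\ge N$. Write $G=r^i/2^j$ with $1\le2^j<r$, and note that $i\ge2$. Take the fixed field of a subgroup of order $2^j$ of $\mathrm{Gal}(F_i/F_{i-1})$. It has $(r-1)G\ge N$ split places. By the Hurwitz formula its genus is at most $G$, and $G<2N/(r-1)\le4N/r$.

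Its space $\mathcal L(uP_\infty)$ consists of the invariant functions in the space $\mathcal L(2^juP_\infty)$ of $F_i$. Evaluation on the split places of $F_i$ is injective on this space, since $2^ju<(r-1)r^i$. So we can compute the code for $F_i$, find by linear algebra the words that are constant on orbits, and keep one coordinate from each of $N$ orbits. The code for $F_i$ has length at most $2rN$, so this takes time $\mathrm{poly}(N,r)$. ∎
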